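# Eigenvalues from eigenvectors in Ginibre's complex ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that the eigenvectors of a non-Hermitian random matrix carry about its eigenvalues is examined. The matrix is drawn from Ginibre's ensemble of $N\times N$ complex Gaussian matrices, scaled so that the spectrum fills the unit disk, and only the directions of its eigenvectors are observed. It is proved that, with probability tending to one, these determine the eigenvalues up to a common rotation, with root-mean-square error $N^{-1+o(1)}$. This is far below the eigenvalue spacing $N^{-1/2}$. The eigenvalues are read off from the second lowest eigenvector of the Chalker–Mehlig overlap matrix. The same construction returns the matrix itself, up to a phase, with a Hilbert–Schmidt error that tends to 1 in probability, while its norm is about $\sqrt N$. No procedure improves the exponent $-1$ or the constant 1.

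## I. INTRODUCTION

In the Gaussian ensembles of Hermitian matrices, eigenvalues and eigenvectors are independent [1]. Someone who is handed the eigenvectors learns nothing about the spectrum. In Ginibre's non-Hermitian ensemble [2] this independence fails. Chalker and Mehlig [3,4] studied the dependence through the matrix $O_{\alpha\beta}$ of overlaps between left and right eigenvectors. They computed its average at given eigenvalues and showed how it controls transients and the response to perturbations. The distribution of the diagonal overlaps has since been found [5,6], as have higher correlations [7] and results for non-Gaussian matrices [8]. In this work the eigenvalues are given and the eigenvectors are the unknown.

Here we reverse the conditioning. Given only the eigenvectors of a complex Ginibre matrix, how well can one locate its eigenvalues? We know of no earlier study of this question. The joint density of eigenvalues and eigenvectors is known [2,10], but it does not display the answer. The closest result is that the angle between two eigenvectors reflects the distance between their eigenvalues, with a multiplicative error of order one (see [9] and Appendix B of [5]).

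We show that the eigenvectors, taken together, fix the spectrum up to a rotation with a root-mean-square error almost $\sqrt N$ times smaller than the eigenvalue spacing. All that is needed is the overlap matrix. The sum rule of Ref. [4] says that the constant vector is its lowest eigenvector. The next eigenvector turns out to be, to high accuracy and up to conjugation and scale, the list of eigenvalues. The procedure resembles the recovery of coordinates from the low modes of a graph Laplacian [11].

Section II states the result. In Sec. III we derive an exact linear equation for the eigenvalues, with two remainder terms. Section IV bounds the inverse of the overlap matrix, which controls the effect of these remainders. Section V shows that the relevant eigenvalue of the overlap matrix is isolated. In Sec. VI we combine these results and prove optimality. Implications and conclusions follow in Secs. VII and VIII.

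## II. FORMULATION OF THE PROBLEM

### A. The ensemble and the overlap matrix

Let $J$ be an $N\times N$ matrix of independent centered circular complex Gaussians with $\mathbb E|J_{kl}|^2=1/N$. Label its eigenvalues $\lambda=(\lambda_1,\dots,\lambda_N)^T$ in uniformly random order. The data $\mathcal V$ are the $N$ lines spanned by the right eigenvectors $|R_\alpha\rangle$. They determine the spectral projectors $P_\alpha=|R_\alpha\rangle\langle L_\alpha|$, where $\langle L_\alpha|R_\beta\rangle=\delta_{\alpha\beta}$, and hence the overlap matrix

$$O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle=\mathrm{Tr}\,P_\alpha P_\beta^\dagger .\tag{1}$$

We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm. A vector $f\in\mathbb C^N$ is regarded as a function on the spectrum, and $f(J)=\sum_\alpha f_\alpha P_\alpha$. With $Q=O^T$,

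$$\|f(J)\|^2=f^\dagger Qf .\tag{2}$$

Schur's inequality $\|f(J)\|\ge\|f\|$ gives $Q\ge1$, an inequality due to Fiedler [12]. The sum rule $\sum_\alpha O_{\alpha\beta}=1$ shows that the eigenvalues of $Q$ are $1=q_1\le q_2\le\dots\le q_N$. Let $v_1,\dots,v_N$ be corresponding orthonormal eigenvectors, chosen as measurable functions of $Q$.

### B. Reconstruction from the eigenvectors

The matrices $J$ and $e^{i\phi}J$ are equally likely and have the same eigenvectors, so a common phase cannot be recovered. Define

$$\hat\lambda=\sqrt{N/2}\;v_2,\qquad \hat J=\sum_\alpha\hat\lambda_\alpha P_\alpha .\tag{3}$$

Both depend only on $\mathcal V$. Below, "with high probability" means with probability tending to one as $N\to\infty$.

**Theorem.** *Let $J$ be drawn from the complex Ginibre ensemble, let $e^{i\phi}$ be the phase of $v_2^\dagger\lambda$, and fix $\epsilon>0$.*

*(a) With high probability,*

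$$\Big(\frac1N\sum_\alpha|\lambda_\alpha-e^{i\phi}\hat\lambda_\alpha|^2\Big)^{1/2}\le N^{-1+\epsilon}.\tag{4}$$

*(b) In probability,*

$$\|J-e^{i\phi}\hat J\|\longrightarrow1 .\tag{5}$$

*(c) Let the vector $\tilde\lambda$ and the matrix $\tilde J$ be any measurable functions of $\mathcal V$. For every $t>0$, the probability that $\min_\theta N^{-1/2}\|\lambda-e^{i\theta}\tilde\lambda\|\le t/N$ is at most $2t$. With high probability, $\min_\theta\|J-e^{i\theta}\tilde J\|\ge1-\epsilon$.*

### C. Eigenvalue density and triangular form

We collect some standard facts. Positive constants $c,C$ do not depend on $N$ and may change from line to line. The disk with center $y$ and radius $r$ is $\mathcal D(y,r)$, and $\mu$ is the measure $d^2z/\pi$ on the unit disk.

With $\Delta(\lambda)=\prod_{\alpha<\beta}(\lambda_\alpha-\lambda_\beta)$, the eigenvalues have density [2]

$$p(\lambda)\propto|\Delta(\lambda)|^2e^{-N\|\lambda\|^2}.\tag{6}$$

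They form a determinantal process with a projection kernel and mean density $N\rho$, where

$$\rho(z)=\frac1\pi e^{-N|z|^2}\sum_{l<N}\frac{(N|z|^2)^l}{l!}.\tag{7}$$

This function decreases with $|z|$ from the value $1/\pi$.

Fix a small $\delta>0$. Call the spectrum *regular* if two conditions hold:

- All $|\lambda_\alpha|\le1+N^{-1/2+\delta}$.
- For $|y|\le1$ and $N^{-1/2+\delta}\le t\le1$, the number of eigenvalues in $\mathcal D(y,t)$ is within $Nt^2/\log N$ of $N\mu(\mathcal D(y,t))$.

Each such count is distributed as a sum of independent Bernoulli variables [13]. Equation (7), Bernstein's inequality and a union bound over a polynomially fine grid of disks show that the spectrum is regular with probability $1-O(N^{-10})$.

For a finite ordered set $S\subset\mathbb C$, let $T_S$ be upper triangular, with diagonal $S$ and independent complex Gaussians of variance $1/N$ above it. Given its spectrum $S$, the matrix $J$ is unitarily equivalent to a matrix distributed as $T_S$ [1,4].

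The order of $S$ can be changed at will. Two neighboring diagonal entries are exchanged by a $2\times2$ unitary that depends only on their $2\times2$ block and preserves its off-diagonal entry. The other entries remain independent Gaussians. We shall also use the fact that a diagonal block of $f(T_S)$ equals $f$ of the corresponding block of $T_S$.

## III. AN EXACT EQUATION FOR THE EIGENVALUES

### A. Elimination of the Coulomb force

The Jacobian of the diagonalization of $J$ is $|\Delta(\lambda)|^4$ times a function of the eigenvectors [2,10]. By Eq. (2), the density of $\lambda$ given $\mathcal V$ is therefore

$$p(\lambda|\mathcal V)\propto|\Delta(\lambda)|^4e^{-N\lambda^\dagger Q\lambda}.\tag{8}$$

Thus the same points form two Coulomb gases, (6) and (8), with different confining potentials. Write $\bar\partial_\alpha=\partial/\partial\bar\lambda_\alpha$ and $E_\alpha=N^{-1}\sum_{\beta\ne\alpha}(\bar\lambda_\alpha-\bar\lambda_\beta)^{-1}$, and define

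$$\eta=-\tfrac1N\bar\partial\log p(\lambda|\mathcal V)=Q\lambda-2E,\qquad \zeta=-\tfrac1N\bar\partial\log p(\lambda)=\lambda-E.\tag{9}$$

Eliminating the nonlinear term $E$ gives

$$(Q-2)\lambda=\eta-2\zeta .\tag{10}$$

### B. Size of the remainders

The following is a second-moment form of the Ward identities for planar Coulomb gases. For closely related computations see [14].

**Lemma 1.** *Let $x\in\mathbb C^N$ have density $p\propto|\psi(x)|^2e^{-N\|x\|^2}$, with $\psi$ a holomorphic polynomial, and let $s=-N^{-1}\bar\partial\log p$. For $\varphi$ constant, or smooth with compact support, put $X_\alpha=\varphi(x_\alpha)s_\alpha-N^{-1}\bar\partial\varphi(x_\alpha)$. Then*

$$\mathbb E X_\alpha\bar X_\beta=\delta_{\alpha\beta}\,\mathbb E\big[N^{-1}|\varphi(x_\alpha)|^2+N^{-2}|\partial\varphi(x_\alpha)|^2\big].\tag{11}$$

*Proof.* In $L^2(e^{-N\|x\|^2})$ the operator $b_\alpha=x_\alpha-N^{-1}\bar\partial_\alpha$ has adjoint $b_\alpha^\dagger=N^{-1}\partial_\alpha$, and $[b_\beta^\dagger,b_\alpha]=\delta_{\alpha\beta}/N$. For $u_\alpha=\varphi(x_\alpha)\bar\psi$ we have $b_\alpha u_\alpha=X_\alpha\bar\psi$ and $b_\beta^\dagger u_\alpha=\delta_{\alpha\beta}N^{-1}\partial\varphi(x_\alpha)\bar\psi$. The claim is then the identity

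$$(b_\alpha u_\alpha,b_\beta u_\beta)=\delta_{\alpha\beta}N^{-1}(u_\alpha,u_\alpha)+(b_\beta^\dagger u_\alpha,b_\alpha^\dagger u_\beta).\qquad\square$$

Applying this to (8), with $x=Q^{1/2}\lambda$ and $\varphi=1$, gives

$$\mathbb E[\eta\eta^\dagger|\mathcal V]=Q/N .\tag{12}$$

The vector $\zeta$ is correlated with $Q$, and we need a different description of it. Call a random vector $g$ *white* if it is conditionally independent of $J$ given $\lambda$, and

$$\mathbb E\Big|\sum_\alpha\varphi(\lambda_\alpha)g_\alpha\Big|^2+\mathbb E\sum_\alpha|\varphi(\lambda_\alpha)g_\alpha|^2\le Cr^2\tag{13}$$

for every $r$ and every smooth $\varphi$ supported in a disk of radius $r$, with $|\varphi|\le1$ and $|\nabla\varphi|\le\sqrt N$. A vector of independent random signs divided by $\sqrt N$ is white.

The vector $\zeta$ is also white. Apply Lemma 1 to (6). Since $\rho\le1/\pi$,

$$\mathbb E\Big|\sum X_\alpha\Big|^2=\sum\mathbb E|X_\alpha|^2\le Cr^2,\qquad N^{-2}\,\mathbb E\sum|\bar\partial\varphi(\lambda_\alpha)|^2\le Cr^2 .$$

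For a determinantal process with a projection kernel, the last quantity also bounds the variance of $N^{-1}\sum\bar\partial\varphi(\lambda_\alpha)$. The mean of that sum is $-\int\varphi\,\bar\partial\rho\,d^2z$. It is $O(r)$, because $\rho$ is radial and monotone and each circle about the origin meets the support of $\varphi$ in length $O(r)$. This proves (13).

## IV. THE INVERSE OF THE OVERLAP MATRIX

This section proves the main estimate.

**Proposition 2.** *For every $\epsilon>0$ and large $N$, $\mathbb E\,\mathrm{Tr}\,Q^{-1}\le N^\epsilon$. With high probability, $\zeta^\dagger Q^{-1}\zeta\le N^{-1+\epsilon}$.*

In Ref. [4] the mean diagonal overlap is factorized into contributions from nearby and distant eigenvalues. We show that distant eigenvalues suppress $Q^{-1}$ by a corresponding factor, and then iterate over scales.

Fix an integer $m\ge2$ and $0<\delta<1/(10m)$. Constants may depend on both. Put

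$$\ell=\lceil N^\delta\rceil,\qquad K=\ell^m,\qquad r_j=K^{j-j_*}\quad(0\le j\le j_*),$$

where $j_*$ is chosen so that $K^3\le\sqrt N\,r_0<K^4$. The number $j_*$ is bounded independently of $N$.

For a finite set $S$ and $g\in\mathbb C^S$ define

$$\nu_S(g)=\sup_f\frac{|g^\dagger f|}{\|f(T_S)\|},\qquad\Gamma_S(g)=\big(\mathbb E\,\nu_S(g)^2\big)^{1/2}.\tag{14}$$

These are norms bounded by $\|g\|$. The norm $\Gamma_S(g)$ can only decrease when $S$ is enlarged and $g$ is extended by zero. When $S$ is the whole spectrum we omit the subscript, and then $\Gamma(g)^2=\mathbb E[g^\dagger Q^{-1}g|\lambda]$. Call $g$ *neutral* if $g^\dagger f=0$ for all holomorphic polynomials $f$ of degree less than $2m$.

### A. Integration over distant rows and columns

Let $r_0\le r\le1$, and let $S\subset\mathcal D(y,r)$ have $n$ points, with $cNr^2\le n\le CNr^2$. Let $A$ be a finite set outside $\mathcal D(y,\ell r)$, with at most $CNt^2$ points in $\mathcal D(y,t)$ for every $t$. Write

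$$T=\begin{pmatrix}T_S&W\\0&T_A\end{pmatrix},\qquad f(T)=\begin{pmatrix}F_S&X\\0&F_A\end{pmatrix},\qquad h=\exp\Big(\frac1N\sum_{a\in A}\frac1{|a-y|^2}\Big),$$

where $T=T_{S\cup A}$.

**Lemma 3.** *If $h\ge4$ and $g\in\mathbb C^S$ is neutral, there is a random variable $\mathcal E$ such that, for all $f$ simultaneously,*

$$|g^\dagger f|\le Ch^{-1/2}\nu_S(g)\|X\|+\mathcal E\|f(T)\|,\tag{15}$$

*and, for large $N$,*

$$\mathbb E\,\mathcal E^2\le C\big(K^{-4}+|A|n^{-2}\big)\Gamma_S(g)^2+N^{-10}\|g\|^2.\tag{16}$$

*Proof.* Translate so that $y=0$.

*Step 1: a matrix form of the Chalker–Mehlig product.* For $|w|\le\ell r/2$ let

$$Y(w)=W(T_A-w)^{-1}=\sum_{j\ge0}w^jY_j,\qquad\Sigma(w)=1+Y(w)Y(w)^\dagger .$$

Solve $Y(w)(T_A-w)=W$ one column at a time, and let $\Sigma$ be formed from the columns already found. The next column, labeled by $a$, is conditionally a centered Gaussian with covariance $\epsilon_a\Sigma$, where $\epsilon_a=1/(N|a-w|^2)$. So $\Sigma$ is updated by

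$$\Sigma\mapsto\Sigma^{1/2}(1+\epsilon_a\xi\xi^\dagger)\Sigma^{1/2},\tag{17}$$

with $\xi$ a fresh standard Gaussian vector in $\mathbb C^n$. The case $n=1$ is the recursion of [4,5].

The assumptions on $A$ give

$$n\epsilon_a\le C\ell^{-2},\qquad n\sum_a\epsilon_a^2\le C\ell^{-2},\qquad\sum_a\epsilon_a=\log h+O(1),$$

and the last error vanishes at $w=0$.

Take $p=\pm\ell$. The Lieb–Thirring inequality [15] gives $\mathrm{Tr}(\Sigma^{1/2}B\Sigma^{1/2})^p\le\mathrm{Tr}\,\Sigma^pB^p$ for positive definite matrices; for negative $p$ it is applied to the inverses. By isotropy, $\mathbb E(1+\epsilon_a\xi\xi^\dagger)^p$ is the identity times

$$1+n^{-1}\mathbb E\big[(1+\epsilon_a\|\xi\|^2)^p-1\big]\le1+p\epsilon_a+Cp^2n\epsilon_a^2 .$$

Here we used $(1+x)^p\le1+px+p^2x^2e^{|p|x}$ for $x\ge0$. Hence

$$\mathbb E\,\mathrm{Tr}\,\Sigma(w)^\ell\le Cn(Ch)^\ell,\qquad\mathbb E\,\mathrm{Tr}\,\Sigma(0)^{-\ell}\le Cnh^{-\ell}.$$

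Apply Markov's inequality to $\|\Sigma(0)^{-1}\|_{\rm op}$, and to the average of $\|Y(w)\|_{\rm op}$ over the circle $|w|=\ell r/2$. Use also Cauchy's formula and the usual norm bound for Gaussian matrices. Outside an event of probability at most $N^{-10}$ we obtain

$$\|T_S\|_{\rm op}\le Cr,\qquad Y_0Y_0^\dagger\ge h/4,\qquad\|Y_j\|_{\rm op}\le C\sqrt h\,\Big(\frac2{\ell r}\Big)^j\quad(j\ge0).\tag{18}$$

On the exceptional event take $\mathcal E=\|g\|$. From now on assume (18).

*Step 2: an identity for $F_S$.* The matrix $\mathcal Y=\sum_jT_S^jY_j$ solves $\mathcal YT_A-T_S\mathcal Y=W$. It therefore block-diagonalizes $T$, and $X=\mathcal YF_A-F_S\mathcal Y$. Put

$$Z_0=Y_0^\dagger(Y_0Y_0^\dagger)^{-1},\qquad B_j=Y_jZ_0,\qquad D_j=Y_jF_AZ_0 .$$

By (18), $\|B_j\|_{\rm op}\le C(2/\ell r)^j$ and $\|D_j\|\le C(2/\ell r)^j\|F_A\|$. Thus $\mathcal YZ_0=1+O(1/\ell)$ in operator norm, and $Z=Z_0(\mathcal YZ_0)^{-1}$ is a right inverse of $\mathcal Y$ with $\|Z\|_{\rm op}\le Ch^{-1/2}$. It follows that

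$$F_S=-XZ+\Big(\sum_{j\ge0}T_S^jD_j\Big)\Big(1+\sum_{k\ge1}T_S^kB_k\Big)^{-1}.\tag{19}$$

By duality there is a matrix $M$, depending only on $T_S$ and $g$, with $\mathrm{Tr}\,MF_S=g^\dagger f$ for all $f$ and $\|M\|=\nu_S(g)$. Neutrality means that $\mathrm{Tr}\,MT_S^s=0$ for $s<2m$.

Multiply (19) by $M$ and take the trace. The term $-XZ$ gives the first term in (15). Expand the other term by its degree in $T_S$. The part of degree $d$ has norm at most $C(C/\ell)^d\|F_A\|$, so degrees $d\ge2m$ contribute at most $CK^{-2}\|M\|\|F_A\|$. There remain boundedly many terms

$$\tau=\mathrm{Tr}\big(MT_S^jD_jT_S^{k_1}B_{k_1}\cdots T_S^{k_i}B_{k_i}\big),\qquad j+k_1+\dots+k_i<2m .$$

*Step 3: a unitary average.* Replace $W$ by $VW$, where $V$ is an independent Haar unitary of size $n$. This preserves the distribution of $T$ and the event (18), and it conjugates every $B_k$ and $D_j$ by $V$. We claim that, for fixed $F_A$,

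$$\mathbb E_V|\tau|^2\le Cn^{-2}\|M\|^2\|F_A\|^2.\tag{20}$$

By Schur–Weyl duality, the average of $VD_jV^\dagger\otimes VB_{k_1}V^\dagger\otimes\cdots$ is a linear combination of permutations of the tensor factors. Each permutation contributes to $\mathbb E_V\tau$ a product of traces, one of which is $\mathrm{Tr}\,MT_S^s$ with $s<2m$. So $\mathbb E_V\tau=0$.

For the variance we use the Poincaré inequality on the unitary group [16]: $\mathrm{Var}\,u\le Cn^{-1}\mathbb E\|\nabla u\|^2$ in the Hilbert–Schmidt metric. Rescale the factors to $T_S/r$, $r^kB_k$ and $D=r^jD_j$. The first two have bounded operator norm, and $\|D\|\le C\|F_A\|$.

The gradient of $\tau$ is a sum of boundedly many signed cyclic rotations of the product inside the trace. Each has norm at most $C\|M\Pi VD\|$ or $C\|DV^\dagger\Pi M\|$, where $\Pi$ is a product of factors $T_S/r$ and $Vr^kB_kV^\dagger$.

For unit vectors $x,x'$, the function $x^\dagger\Pi Vx'$ is odd under $V\to-V$ and has bounded gradient. Its mean square is therefore at most $C/n$. Inserting the singular value decompositions of $M$ and $D$ gives $\mathbb E_V\|M\Pi VD\|^2\le Cn^{-1}\|M\|^2\|D\|^2$, and likewise for the other order. This proves (20).

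Finally, $\tau$ is linear in $F_A$, which ranges over a space of dimension $|A|$ that does not depend on $V$. Summing (20) over an orthonormal basis of that space gives

$$\mathbb E_V\sup_f\frac{|\tau|^2}{\|F_A\|^2}\le C|A|n^{-2}\|M\|^2 .$$

Since $\|F_A\|\le\|f(T)\|$, the lemma follows. $\square$

### B. Iteration over scales

Fix a regular spectrum. Let $\mathcal N_j$ be a deterministic maximal $r_j/4$-separated subset of the closed unit disk. For $y\in\mathcal N_j$, let $S_y$ be the set of eigenvalues in $\mathcal D(y,r_j)$, so that $cNr_j^2\le|S_y|\le CNr_j^2$. For $j<j_*$, assign to $y$ a nearest point of $\mathcal N_{j+1}$ as its parent. Put $d(y)=1-|y|$ and

$$\omega_y=\frac{r_j^2}{\max(d(y),r_j)},\qquad\text{so that}\qquad\sum_{y\in\mathcal N_j}\omega_y\le C\log N.\tag{21}$$

**Lemma 4.** *If $g_y\in\mathbb C^{S_y}$ is neutral for each $y\in\mathcal N_j$, then*

$$\Gamma\Big(\sum_yg_y\Big)^2\le CKN^{2/m}\sum_y\omega_y\|g_y\|^2.\tag{22}$$

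*Proof.* We first pass from $r=r_j$ to the next scale. Fix $x\in\mathcal N_{j+1}$. Divide its children into at most $C\ell^2$ classes, each $2\ell r$-separated. Consider one class $y_1,\dots,y_p$, where $p\le CK^2$.

Order $S_x$ so that $S_{y_1},\dots,S_{y_p}$ come first, and let $T=T_{S_x}$. Let $A_i$ consist of the remaining eigenvalues in the annulus $\ell r\le|z-y_i|<Kr/2$. This annulus lies in $\mathcal D(x,r_{j+1})$.

Let $h_i$ be the factor $h$ for $A_i$. By regularity and integration by parts, $\log h_i$ is the integral of $|z-y_i|^{-2}d\mu$ over the annulus, up to $O(1)$. The omitted sets $S_{y_k}$ account for only $O(\ell^{-2}\log K)$. A circle of radius $t\le1/2$ about $y_i$ has at least a fraction $\frac12-Ct$ of its length in the unit disk. Therefore

$$h_i\ge cK/\ell\quad\text{always},\qquad h_i\ge c(K/\ell)^2\quad\text{if }d(y_i)\ge Kr/2 .$$

Also $|A_i|/|S_{y_i}|^2\le CK^2/(Nr^2)\le CK^{-4}$.

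For each $i$ separately, reorder the coordinates after $S_{y_i}$ so that $A_i$ comes next, and apply Lemma 3 to the block $S_{y_i}\cup A_i$. The resulting $\|X_i\|$ is at most the norm of the rows of $f(T)$ labeled by $S_{y_i}$. Hence $\sum_i\|X_i\|^2\le\|f(T)\|^2$, and

$$\nu_{S_x}\Big(\sum_ig_{y_i}\Big)\le C\Big(\sum_ih_i^{-1}\nu_{S_{y_i}}(g_{y_i})^2\Big)^{1/2}+\sum_i\mathcal E_i .$$

Square and average, using $(\sum\mathcal E_i)^2\le CK^2\sum\mathcal E_i^2$. Then add the classes by the triangle and Cauchy–Schwarz inequalities. With sums running over the children of $x$, this gives

$$\Gamma_{S_x}\Big(\sum_yg_y\Big)^2\le C\ell^4\sum_y\kappa_y\,\Gamma_{S_y}(g_y)^2+N^{-9}\sum_y\|g_y\|^2,\tag{23}$$

where $\kappa_y=K^{-2}$ if $d(y)\ge r_{j+1}/2$, and $\kappa_y=K^{-1}$ otherwise.

Sums of neutral vectors are neutral, so (23) can be iterated up to $\mathcal N_{j_*}$, which has boundedly many points. The factors $C\ell^4$ multiply to at most $CN^{2/m}$, because $K^{j_*}\le\sqrt N$.

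The ancestor of $y$ in $\mathcal N_i$ lies within $r_i/2$ of $y$, so it contributes $K^{-2}$ whenever $r_{i+1}\le d(y)$. The product of the factors $\kappa$ along the ancestors of $y$ is thus at most $K\omega_y$. The additive errors are absorbed since $\omega_y\ge1/N$. $\square$

### C. Average over the eigenvalues

Let $g$ be white. Choose smooth functions $\chi_y\ge0$, for $y\in\mathcal N_0$, supported in $\mathcal D(y,r_0/2)$ and with gradients $O(1/r_0)$. Require their sum to be at most 1 everywhere and equal to 1 on $\mathcal D(0,1+r_0/8)$. For $x\in\mathcal N_j$ let $\chi_x$ be the sum of $\chi_y$ over the descendants of $x$ in $\mathcal N_0$. It is supported in $\mathcal D(x,r_j)$ and has gradient $O(1/r_0)$.

For a regular spectrum, let $p_x$ be the orthogonal projection of $\chi_xg\in\mathbb C^{S_x}$ onto the polynomials of degree less than $2m$. Define

$$g_x=\chi_xg-p_x\quad(x\in\mathcal N_0),\qquad g_x=\sum_{y\text{ child of }x}p_y-p_x\quad(x\in\mathcal N_j,\ j\ge1).$$

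Each $g_x$ is neutral and supported in $S_x$, and

$$g=\sum_{j=0}^{j_*}\sum_{x\in\mathcal N_j}g_x+\sum_{x\in\mathcal N_{j_*}}p_x .\tag{24}$$

This is a variant of Alpert's decomposition into pieces with vanishing moments [17].

The monomials $((z-x)/r_j)^k$ with $k<2m$ have Gram matrix at least $cNr_j^2$ on $S_x$. Indeed, by compactness, a combination of them with unit coefficient vector has modulus at least $c$ on some disk of radius $cr_j$ inside $\mathcal D(x,r_j)\cap\mathcal D(0,1)$. By regularity that disk contains at least $cNr_j^2$ eigenvalues.

Write $\mathbb E'$ for the expectation restricted to regular spectra. Apply (13) with $\varphi$ equal to $\chi_x$ times the conjugate of one of these monomials. This gives $\mathbb E'\|p_x\|^2\le C/N$. For $x\in\mathcal N_0$ it also gives $\mathbb E'\|\chi_xg\|^2\le Cr_0^2$. Consequently $\mathbb E'\|g_x\|^2\le CK^8/N$ at every level. By (21), (22) and (24),

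$$\mathbb E'\,g^\dagger Q^{-1}g\le CK^9N^{2/m-1}\log N .$$

Choosing $m$ large and then $\delta$ small makes this at most $N^{-1+\epsilon/2}$.

For the vector of random signs divided by $\sqrt N$, the left side is $N^{-1}\mathbb E'\,\mathrm{Tr}\,Q^{-1}$. Irregular spectra are negligible because $\mathrm{Tr}\,Q^{-1}\le N$. For $g=\zeta$ we use Markov's inequality. This proves Proposition 2.

## V. A GAP IN THE SPECTRUM OF THE OVERLAP MATRIX

To solve Eq. (10) we must exclude a second eigenvalue of $Q$ near 2.

**Proposition 5.** *With high probability, $q_3\ge9/4$.*

Let $T=\Lambda+U$ be the triangular form of $J$, with $\Lambda$ diagonal. With high probability $\|U\|_{\rm op}\le4$. Let $T_k$ be the block of $T$ with indices greater than $k$, and let $u_k$ be the part of row $k$ to the right of the diagonal. For $F=f(T)$ define the block $F_k$ and the row $s_k$ in the same way. Reflection in the antidiagonal turns each statement about rows into one about columns.

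### A. Quadratic forms in the rows

**Lemma 6.** *Condition on the eigenvalues, and let $B_k$ be a function of $T_k$ with $\|B_k\|_{\rm op}\le C$. Then, in probability,*

$$\sup_f\frac1{\|F\|^2}\sum_k\Big|u_kF_kB_ku_k^\dagger-\frac1N\mathrm{Tr}\,F_kB_k\Big|^2\longrightarrow0.\tag{25}$$

*Proof.* We use a monotonicity argument of the kind familiar for self-normalized sums [18]. Write the $k$th difference as $x_k^\dagger f$. Define $Q_k$ by

$$f^\dagger Q_kf=\|F_k\|^2+\sum_{l\le k}|f_l|^2 .$$

Then $Q=Q_0\ge Q_1\ge\dots\ge Q_N=1$.

Given $T_k$, the variable $x_k^\dagger f$ has mean zero and variance $N^{-2}\|F_kB_k\|^2$. So $\mathbb E[x_kx_k^\dagger|T_k]\le CN^{-2}Q_k$. It follows that $x_k^\dagger Q_k^{-1}x_k$ has mean at most $C/N$. Its second moment is at most $C/N^2$, since the $L^4$ and $L^2$ norms of a Gaussian quadratic form are comparable.

The matrix $G_k=\sum_{l>k}x_lx_l^\dagger$ is a function of $T_k$. By monotonicity of $Q_k$ we have $\mathbb E\,\mathrm{Tr}\,G_kQ_k^{-1}\le C$. For $\sigma_k=\mathrm{Tr}(G_kQ_k^{-1})^2$, monotonicity also gives

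$$\sigma_{k-1}\le\mathrm{Tr}(G_{k-1}Q_k^{-1})^2=\sigma_k+2x_k^\dagger Q_k^{-1}G_kQ_k^{-1}x_k+(x_k^\dagger Q_k^{-1}x_k)^2 .$$

Thus $\mathbb E\sigma_{k-1}\le\mathbb E\sigma_k+CN^{-2}$, and $\mathbb E\sigma_0\le C/N$. The supremum in (25) is at most $\sqrt{\sigma_0}$. $\square$

### B. Ordering the eigenvalues along a curve

Compose Hilbert's space-filling curve with a bi-Lipschitz map from the square to the disk that preserves normalized area. The resulting curve $\gamma$ maps Lebesgue measure on $[0,1]$ to $\mu$. It satisfies $|\gamma(t)-\gamma(t')|^2\le C|t-t'|$, and almost every point has a single preimage.

Order the eigenvalues by the first time at which $\gamma$ is closest to them. For regular spectra, any limiting distribution of these times is mapped by $\gamma$ to $\mu$, so it is Lebesgue measure. Hence, in probability,

$$\max_k|\lambda_k-\gamma(k/N)|\to0.\tag{26}$$

Fix $0<\theta<1/2$. Put $\Theta=\log(1/\theta)$ and $b(t)=t^{-1}1_{[\theta^2,\theta]}(t)$. For $k\le N/2$ let $B_k$ be diagonal with entries $b((l-k)/N)$, $l>k$. Row $k$ of $TF=FT$ reads $u_k(F_k-f_k)=s_k(T_k-\lambda_k)$. Therefore

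$$\big|u_kF_kB_ku_k^\dagger-f_k\,u_kB_ku_k^\dagger\big|\le\|s_k\|\,\|(T_k-\lambda_k)B_ku_k^\dagger\| .$$

By (26) and Bernstein's inequality, the following hold uniformly in $k$, with errors tending to zero in probability:

- $u_kB_ku_k^\dagger=\Theta+o(1)$.
- Column $l$ of $T_k-\lambda_k$ has squared norm at most $C(l-k)/N+o(1)$, uniformly in $l$.
- Consequently $\|(T_k-\lambda_k)B_ku_k^\dagger\|^2\le C\int t\,b(t)^2dt+o(1)=C\Theta+o(1)$.

Now apply Lemma 6 and use $\sum\|s_k\|^2\le\|F\|^2$. For all $f$ simultaneously,

$$\sum_{k\le N/2}\Big|f_k-\frac1{N\Theta}\sum_lb\Big(\frac{l-k}N\Big)f_l\Big|^2\le\Big(\frac C\Theta+o(1)\Big)\|F\|^2,\tag{27}$$

with $C$ independent of $\theta$. Columns give the reflected bound for $k>N/2$.

### C. The limit of large $N$

For functions $\varphi_0,\dots,\varphi_n$ on $[0,1]$, identified with the diagonal matrices with entries $\varphi_i(k/N)$, let

$$H[\varphi]=\varphi_0U\varphi_1U\cdots U\varphi_n .$$

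Let $\Delta_n=\{0<t_0<\dots<t_n<1\}$. For continuous functions we have, in probability,

$$\frac1N\mathrm{Tr}\,H[\varphi]H[\varphi']^\dagger\to\delta_{nn'}\int_{\Delta_n}\prod_i\varphi_i(t_i)\bar\varphi_i'(t_i)\,dt .\tag{28}$$

The mean is a Riemann sum by Wick's rule, and the variance is $O(N^{-2})$ by the Gaussian Poincaré inequality. Such limits underlie the theory of Dykema and Haagerup [19].

Expand the next trace by rows, and apply Lemma 6 with $B_k$ equal to $\bar\varphi_0(k/N)$ times the adjoint of the block of $H[\varphi_1,\dots,\varphi_n]$ with indices greater than $k$. We set $B_k=0$ if the corresponding block of $U$ has operator norm above 4. Uniformly in $f$, this gives

$$\mathrm{Tr}\,UFH[\varphi]^\dagger=\frac1N\sum_k\bar\varphi_0\Big(\frac kN\Big)\,\mathrm{Tr}\,FH[1_{(k/N,1]}\varphi_1,\varphi_2,\dots,\varphi_n]^\dagger+o(\sqrt N\|F\|).\tag{29}$$

There is a reflected formula for $FU$.

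Suppose Proposition 5 fails, and realize all $N$ on one probability space. Choose a subsequence along which $q_3<9/4$ has probability bounded below. Thin it so that, almost surely, $\|U\|_{\rm op}\le4$ eventually and (26)–(29) and their reflections hold, for rational $\theta$ and for $\varphi_i$ in a countable dense set. With positive probability, $q_3<9/4$ infinitely often. Fix such an outcome and keep only those $N$.

In the span of $v_1,v_2,v_3$, choose $f$ orthogonal to the constant vector and to $\lambda$, with

$$\|f\|^2=N,\qquad\|F\|^2\le9N/4 .$$

Regard $f$ as a step function on $[0,1]$. Convolution with $b$ is a compact operator on $L^2[0,1]$, and $\Theta$ can be arbitrarily large. So (27) shows that these functions are relatively compact. Along a subsequence they converge in $L^2$ to $f_\infty\circ\gamma$, where $f_\infty$ is a unit vector in $L^2(\mu)$ orthogonal to $1$ and $z$.

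By (28), a diagonal argument and the Riesz theorem, there are $\Phi_n\in L^2(\Delta_n)$ such that along a further subsequence

$$\frac1N\mathrm{Tr}\,FH[\varphi]^\dagger\to\int_{\Delta_n}\Phi_n\prod_i\bar\varphi_i(t_i)\,dt,\qquad\sum_{n\ge0}\|\Phi_n\|^2\le\frac94 .\tag{30}$$

Here $\Phi_0=f_\infty\circ\gamma$. The convergence extends to piecewise continuous functions, because $\|H[\varphi]\|\le4^n\|\varphi_i\|\prod_{j\ne i}\|\varphi_j\|_{\rm op}$ for each $i$.

Multiply $F\Lambda-\Lambda F=UF-FU$ by $N^{-1}H[\varphi]^\dagger$ and take the trace. Using (26), (29) and (30) we obtain, almost everywhere,

$$(\gamma(t_n)-\gamma(t_0))\,\Phi_n(t_0,\dots,t_n)=\Phi_{n-1}(t_1,\dots,t_n)-\Phi_{n-1}(t_0,\dots,t_{n-1}).$$

This is the recursion for the divided differences

$$f_\infty[z_0,\dots,z_n]=\sum_jf_\infty(z_j)\prod_{k\ne j}(z_j-z_k)^{-1},$$

which also appear in the classical formula for a function of a triangular matrix [20]. They are symmetric in their arguments, so

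$$\|\Phi_n\|^2=\frac1{(n+1)!}\int|f_\infty[z_0,\dots,z_n]|^2\,d\mu^{n+1}.\tag{31}$$

### D. Analyticity of the limit

Let $\varphi$ be smooth and supported in $|w|<1-r$, for some $r>0$. Put $a(z)=z^{-1}1_{|z|<r}$ and

$$\Psi_n=\int\varphi(w)\prod_{j=0}^n\overline{a(z_j-w)}\,d\mu(w),\qquad I_n=\frac1{(n+1)!}\int f_\infty[z_0,\dots,z_n]\,\Psi_n\,d\mu^{n+1}.$$

Angular integration shows that, for $|x|<r$,

$$\int\frac{\overline{a(y)}}{y-x}\,d\mu(y)=\log\frac{r^2}{|x|^2}.$$

Insert the explicit formula for the divided difference into $I_n$. Each term is absolutely integrable, and we find

$$I_n=(-1)^{n+1}r^2\int f_\infty\,\bar\partial(\psi_n*\varphi)\,d\mu,\qquad\psi_n(x)=\frac{\log_+^{n+1}(r^2/|x|^2)}{r^2(n+1)!}.$$

The convolution is taken with respect to $d^2z/\pi$. For this measure the $\psi_n$ are probability densities that concentrate at the origin. Hence $|I_n|\to r^2|\int f_\infty\bar\partial\varphi\,d\mu|$.

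On the other hand, the function $\int\overline{a(y)}a(y-x)\,d\mu(y)$ vanishes for $|x|\ge2r$ and is bounded in modulus by $\log_+(Cr^2/|x|^2)$. Integrating its $(n+1)$th power gives $\int|\Psi_n|^2d\mu^{n+1}\le C(n+1)!$, with $C$ independent of $n$. So $|I_n|\le C\|\Phi_n\|$, which tends to zero by (30).

Thus $\bar\partial f_\infty=0$ weakly, and $f_\infty$ is holomorphic in the disk. It is orthogonal to $1$ and $z$, so $f_\infty=\sum_{k\ge2}c_kz^k$ with $\sum|c_k|^2/(k+1)=1$. The first divided difference of $z^k$ is $\sum_{i+j=k-1}z_0^iz_1^j$. Equation (31) then gives

$$\|\Phi_0\|^2+\|\Phi_1\|^2=\sum_{k\ge2}\frac{|c_k|^2}{k+1}\Big(1+\sum_{i=1}^k\frac1i\Big)\ge\frac52 .$$

This contradicts (30) and proves Proposition 5.

## VI. SUMMARY AND DISCUSSION OF THE RESULTS

### A. Accuracy of the eigenvalues

Write $a_k=v_k^\dagger\lambda$, $\eta_k=v_k^\dagger\eta$ and $\zeta_k=v_k^\dagger\zeta$. On the event $q_3\ge9/4$, Eq. (10) gives

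$$a_k=\frac{\eta_k-2\zeta_k}{q_k-2},\qquad|q_k-2|\ge\frac{q_k}9\qquad(k\ne2).\tag{32}$$

Since $Q\ge1$,

$$\sum_{k\ne2}|a_k|^2\le C\big(\|Q^{-1}\eta\|^2+\zeta^\dagger Q^{-1}\zeta\big).$$

By (12), $\mathbb E\|Q^{-1}\eta\|^2=N^{-1}\mathbb E\,\mathrm{Tr}\,Q^{-1}$. Proposition 2 therefore bounds the sum by $N^{-1+\epsilon}$ with high probability.

By homogeneity of $\Delta$ in (6), $N\|\lambda\|^2$ has the Gamma distribution with parameter $N(N+1)/2$. So $\|\lambda\|^2=N/2+O(1)$ in probability. It follows that, also in probability,

$$|a_2|=\sqrt{N/2}+O(N^{-1/2}).\tag{33}$$

Finally,

$$\|\lambda-e^{i\phi}\hat\lambda\|^2=\big(|a_2|-\sqrt{N/2}\big)^2+\sum_{k\ne2}|a_k|^2 ,$$

which proves part (a).

### B. Limits on any reconstruction

The trace of $J$ is a standard complex Gaussian. It is independent of the traceless part of $J$, and hence of $\mathcal V$. For every $\theta$,

$$N^{-1/2}\|\lambda-e^{i\theta}\tilde\lambda\|\ge N^{-1}\Big|\,|\mathrm{Tr}J|-\big|\textstyle\sum_\alpha\tilde\lambda_\alpha\big|\,\Big| .$$

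The density of $|\mathrm{Tr}J|$ is less than 1. This proves the first claim in (c).

For the second claim, condition on $\mathcal V$ and fix a matrix $J_0$. Projecting $J_0$ onto the span of the $P_\alpha$ only decreases its distance to $J$. In the coordinates $x=Q^{1/2}\lambda$, the distance from $J$ to the projection is $\|y\|$, where $y=x-x_0$ for some fixed $x_0$.

By (8), the density of $y$ has the form $|\psi(y)|^2e^{-N\|y\|^2}$ with $\psi$ entire. The homogeneous parts of $\psi$ are orthogonal on every sphere, as in Daubechies' treatment of localization to a disk [21]. So $N\|y\|^2$ is a mixture of Gamma variables with parameters at least $N$, and

$$\mathbb P\big(\|J-J_0\|\le1-\epsilon/2\,\big|\,\mathcal V\big)\le e^{-c\epsilon^2N}.$$

If $\|\tilde J\|\le N$, apply this to $J_0=e^{i\theta}\tilde J$ for $N^2$ equally spaced phases. These approximate every rotation of $\tilde J$ within $O(1/N)$. If $\|\tilde J\|>N$, the claim is immediate, since $\|J\|\le2\sqrt N$ with high probability. This proves (c).

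### C. Accuracy of the matrix

By Eq. (2),

$$\|J-e^{i\phi}\hat J\|^2=q_2\big(|a_2|-\sqrt{N/2}\big)^2+\sum_{k\ne2}q_k|a_k|^2 .$$

Since $q_2|a_2|^2\le\|J\|^2$, the eigenvalue $q_2$ is bounded in probability, and the first term tends to zero by (33). In the second term insert (32). The part coming from $\zeta$ has squared norm at most $C\zeta^\dagger Q^{-1}\zeta$, which also tends to zero. Hence $\|J-e^{i\phi}\hat J\|=\Xi+o(1)$ in probability, where

$$\Xi^2=1_{\{q_3\ge9/4\}}\sum_{k\ne2}\frac{q_k|\eta_k|^2}{(q_k-2)^2}.$$

On this event $q_k^2/(q_k-2)^2\le1+C/q_k$ for $k\ne2$. Equation (12) then gives

$$\mathbb E\,\Xi^2\le1+CN^{-1}\mathbb E\,\mathrm{Tr}\,Q^{-1}=1+o(1).$$

By (c), for every $\epsilon>0$ we have $\Xi\ge1-\epsilon$ with high probability. Together these facts force $\Xi\to1$ in probability. This proves (b) and completes the proof of the Theorem.

The constant has a simple meaning. The matrices with given eigenvectors form a space of $N$ complex dimensions, and almost all of these directions retain the variance $1/N$ of a single matrix element. Proposition 2 shows that only a fraction $N^{-1+o(1)}$ of this uncertainty reaches the eigenvalues.

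## VII. IMPLICATIONS

### A. Commuting random matrices

Let $J$ and $J'$ each be distributed according to the complex Ginibre ensemble, and let them be coupled in any way such that $JJ'=J'J$. They share their eigenvectors, and hence the estimate (3). By the Theorem, with high probability,

$$\min_\theta\|J-e^{i\theta}J'\|\le2+\epsilon .$$

After a rotation, their corresponding eigenvalues agree to $N^{-1+\epsilon}$ in root mean square. In the Gaussian unitary ensemble, by contrast, permuting the eigenvalues at random produces a commuting partner with the same distribution at a distance of order $\sqrt N$.

### B. Sensitivity to perturbations

To first order, a perturbation $\delta J$ shifts the eigenvalues by $\delta\lambda_\alpha=\mathrm{Tr}\,P_\alpha\delta J$. The large diagonal overlaps found in [3,4] mean that a typical perturbation produces large shifts. Proposition 2 answers the converse question of how large a perturbation is needed to produce prescribed shifts.

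By Eq. (1), the smallest such perturbation has $\|\delta J\|^2=\delta\lambda^\dagger O^{-1}\delta\lambda$. For shifts of equal size and independent random signs, its mean is at most $N^{-1+\epsilon}\|\delta\lambda\|^2$. For a normal matrix it would equal $\|\delta\lambda\|^2$.

Moreover $q_k\ge k/\mathrm{Tr}\,Q^{-1}$. With high probability, therefore,

$$q_k\ge kN^{-\epsilon}\qquad\text{for all }1\le k\le N .$$

## VIII. CONCLUSIONS

In Ginibre's complex ensemble the eigenvectors determine the matrix almost completely, apart from a phase. One eigenvector of the overlap matrix gives the eigenvalues with root-mean-square error $N^{-1+o(1)}$, and gives the matrix with Hilbert–Schmidt error $1+o(1)$. The exponent and the constant are both optimal.

We have not determined the factor $N^{o(1)}$, nor the order of the largest error among the $N$ eigenvalues. The proofs rely on the Gaussian triangular form, and we make no claim for real or non-Gaussian matrices. For Girko's ensemble with parameter $\tau$, the elimination in Sec. III A adds a term $\tau\bar\lambda$ to the left side of Eq. (10), but we have not extended the estimates to that case.

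## References

[1] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[2] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[3] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).

[4] B. Mehlig and J. T. Chalker, J. Math. Phys. **41**, 3233 (2000); cond-mat/9906279.

[5] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020); arXiv:1801.01219.

[6] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).

[7] G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, arXiv:1903.09016; N. Crawford and R. Rosenthal, arXiv:1805.08993.

[8] G. Cipolloni, L. Erdős, J. Henheik and D. Schröder, arXiv:2301.03549; M. Osman, arXiv:2409.16144.

[9] F. Benaych-Georges and O. Zeitouni, Electron. Commun. Probab. **23** (2018).

[10] J. Grela and P. Warchoł, arXiv:1804.09740, Eq. (40).

[11] M. Belkin and P. Niyogi, Neural Comput. **15**, 1373 (2003).

[12] M. Fiedler, Math. Nachr. **23**, 197 (1961).

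[13] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surveys **3**, 206 (2006).

[14] Y. Ameur, H. Hedenmalm and N. Makarov, Ann. Probab. **43**, 1157 (2015); D. Chafaï, arXiv:2608.19358.

[15] E. H. Lieb and W. E. Thirring, in *Studies in Mathematical Physics* (Princeton University Press, 1976), p. 269.

[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019), Ch. 5.

[17] B. K. Alpert, SIAM J. Math. Anal. **24**, 246 (1993).

[18] T. L. Lai and C. Z. Wei, Ann. Statist. **10**, 154 (1982).

[19] K. Dykema and U. Haagerup, Amer. J. Math. **126**, 121 (2004); math/0205077.

[20] N. J. Higham, *Functions of Matrices* (SIAM, 2008), Ch. 4.

[21] I. Daubechies, IEEE Trans. Inf. Theory **34**, 605 (1988).
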